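# Distributed Single-Sample Fictitious Play Learns Pure Equilibria in Finite Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—The paper concerns the distributed, computationally efficient, sampled fictitious play algorithm (D-CESFP) of Swenson, Kar and Xavier. In potential games its empirical distributions are known to approach the set of Nash equilibria. It is shown here that, in almost every potential game, the unmodified algorithm almost surely settles on one strict pure equilibrium after finitely many rounds. The settling time has a stretched-exponential tail, and beliefs converge in mean at the optimal rate $1/t$. The result holds for any number of players and actions, any connected network, any initial actions, and averaging weights of order $t^{-\beta}$ with $0<\beta<2/3$. A four-player example shows that the conclusion can fail in a nongeneric game, even when all pure equilibria are strict.**

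***Index Terms*—Potential Games, Distributed Learning, Fictitious Play, Pure Nash Equilibrium**

## I. Introduction

The theory of learning in games asks whether agents who repeatedly adjust to one another come to act in equilibrium. Fictitious play (FP) [2] is a standard model of such adjustment. In potential games its empirical distributions approach the set of Nash equilibria (NE) [3].

With many players, FP is costly in both computation and communication. Sampled FP [4] reduces computation by Monte Carlo estimation, and [5] does so with one sample per round. Communication is confined to a graph in [6]. Swenson, Kar and Xavier [1] combined these ideas in D-CESFP and proved that convergence to the set of NE is retained. Related robustness results appear in [7].

Two issues remain. The limit may be a mixed equilibrium, in which case the actions played need never form an equilibrium. In addition, no rate of convergence is given.

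Several approaches to pure-strategy learning have been studied. Inertia yields convergence to pure NE in broad classes of games, including over networks [8]–[10], but it changes the decision rule. Two results without inertia are closest to the present work.

- In [11], continuous-time best-response dynamics are shown to converge to a pure NE in almost every potential game, from almost every initial condition.
- In [12], which builds on [13], smooth FP with a small fixed smoothing parameter is shown to converge to a neighborhood of a pure NE in almost every potential game with two actions per player.

Our main contribution is to prove that D-CESFP reaches an exact pure NE in finite time in almost every potential game of any size, from every initial profile, with a tail bound on the time required. No inertia, exploration or smoothing is added. The sampling error, which earlier analyses treat as a perturbation, is what drives play away from mixed equilibria.

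Sections II and III give notation and background, and Section IV describes the network. Section V recalls the algorithm and proves the main result from intermediate results established in Section VI. Section VII treats a nongeneric example, and Section VIII concludes.

## II. Preliminaries

Let $\Gamma=(N,(Y_i,u_i)_{i\in N})$ be a finite game with $N=\{1,\dots,n\}$. Write $\Delta_i\subset\mathbb R^{Y_i}$ for the simplex of mixed strategies of player $i$, $A_i$ for its set of vertices, and $U_i$ for the multilinear extension of $u_i$. Put $A=\prod_iA_i$. The joint action in round $t$ is $a(t)\in A$, and the empirical distribution is $q(t)=\frac1t\sum_{s\le t}a(s)$. Norms are Euclidean norms or the induced operator norms, and $d(p,NE)$ is the distance from $p$ to the equilibrium set.

The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the game, the network and the weights, but not on time, the initial actions or the tie-breaking rule. The same uniformity applies to $O(\cdot)$, $o(\cdot)$ and $\asymp$.

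Besides the Azuma–Hoeffding and Pinsker inequalities, we use the multivariate Berry–Esseen theorem [15]. If $\xi_s$ are independent centered vectors in $\mathbb R^k$ whose covariances sum to the identity, then for every measurable convex set $D$,
$$\Big|\mathbb P\Big(\sum_s\xi_s\in D\Big)-\mathcal N(0,I)(D)\Big|\le C_k\sum_s\mathbb E\|\xi_s\|^3.\tag{1}$$

## III. Fictitious Play

In FP, each $a_i(t+1)$ maximizes $U_i(\cdot,q_{-i}(t))$. The game is a *potential game* if there is a function $\phi$ such that $u_i(y)-\phi(y)$ does not depend on $y_i$, for every $i$. Let $\Phi$ be the multilinear extension of $\phi$. The function
$$\gamma(p)=\max_{a\in A}\langle a-p,\nabla\Phi(p)\rangle$$
is nonnegative and Lipschitz on $\prod_i\Delta_i$, and it vanishes exactly on $NE$.

By [16, Corollary 5], if the game is a potential game and every $a_i(t+1)$ is an $\epsilon_t$-best response to $q_{-i}(t)$ with $\epsilon_t\to0$, then $d(q(t),NE)\to0$.

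### A. Regular Potential Games

Let $q^*$ be an equilibrium with supports $S_i$. Let $E$ be the space of vectors $x=(x_i)_{i\in N}$ such that each $x_i$ is supported on $S_i$ and has coordinate sum zero. On $E$, define
$$f(x)=\Phi(q^*+x)-\Phi(q^*),\qquad H=\nabla^2f(0).$$
Indifference on the supports gives $\nabla f(0)=0$.

The equilibrium is *regular* if no action outside $S_i$ is a best response to $q^*_{-i}$, for any $i$, and $H$ is invertible on $E$. A pure equilibrium is therefore regular exactly when it is strict. A game is regular if all its equilibria are.

It is proved in [17] that a regular potential game has finitely many equilibria and that, for fixed action sets, the game is regular for Lebesgue-almost every $\phi$.

### B. The Problem With Mixed Equilibria

Regularity does not make classical FP reach a pure NE, because of the miscoordination observed in [18]. Take two players with two actions each and the common payoff
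$$\phi(1,2)=\phi(2,1)=1,\qquad\phi(1,1)=-\sqrt2,\qquad\phi(2,2)=0.$$
This game is regular, and ties never occur under FP. Players who start with the same action always choose the same action, so they never play an equilibrium. Pure-strategy learning in D-CESFP therefore cannot follow merely from its closeness to FP.

## IV. Distributed Setup

The information structure is that of [1]. A player sees no action but her own and communicates once per round with her neighbors in an undirected graph $G$.

**A.1.** *The graph $G$ is connected. The matrix $W=(w_{ij})$ is symmetric, doubly stochastic, irreducible and aperiodic, and $w_{ij}=0$ for distinct nonadjacent $i,j$.*

## V. Pure-Strategy Learning in D-CESFP

### A. Algorithm Setup

Player $i$ stores an estimate $\hat q^i(t)$ of $q(t)$ and a utility estimate $\hat U_i(\alpha_i,t)$ for each $\alpha_i\in A_i$. Let $q_i'(t)$ be the vector with $nq_i(t)$ in block $i$ and zeros elsewhere. Utilities are averaged with deterministic weights $\rho(t)\in(0,1]$, on which we consider two conditions.

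**A.2.** *$t\rho(t)\to\infty$, and $\sum_te^{-c/\rho(t)}<\infty$ for every $c>0$.*

**A.3.** *$\rho(t)\asymp t^{-\beta}$ for some $0<\beta<2/3$.*

The summability condition in A.2 is standard in stochastic approximation [19]. Condition A.2 follows from A.3. It also follows from the hypothesis of [1], namely $\sum_t\rho(t)^2<\infty$ and $t\rho(t)/\log t\to\infty$. The weights $t^{-0.6}$ used in the simulations of [1] satisfy A.3.

### B. D-CESFP Algorithm

*Initialize*

(i) Choose $a(1)$ arbitrarily. Set $\hat q^i(1)=\sum_jw_{ij}q_j'(1)$ and $\hat U_i(\cdot,0)=0$.

*Iterate* $(t\ge1)$

(ii) For each $j\ne i$, player $i$ samples an action from the Euclidean projection of $\hat q^i_j(t)$ onto $\Delta_j$. Given the past, all draws in the round are independent. With $a^*_{-i}(t)$ denoting her draws, she sets
$$\hat U_i(\alpha_i,t)=(1-\rho(t))\hat U_i(\alpha_i,t-1)+\rho(t)U_i(\alpha_i,a^*_{-i}(t)).$$

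(iii) She plays $a_i(t+1)\in\arg\max_{\alpha_i}\hat U_i(\alpha_i,t)$, with ties broken by any nonanticipating rule.

(iv) She sets $\hat q^i(t+1)=\sum_jw_{ij}\big(\hat q^j(t)+q_j'(t+1)-q_j'(t)\big)$.

Let $\mathcal F_t$ be the $\sigma$-algebra generated by the samples through round $t$ and the actions through round $t+1$. Replacing $u_i$ by $\phi$ shifts all of player $i$'s estimates equally, so we may assume $u_i=\phi$. The estimation error is then $e(t)=\hat U(t)-\nabla\Phi(q(t))$.

### C. Main Result

Part (a) below contains Theorem 1 of [1] and is a routine extension of it. Part (b) is the new result.

**Theorem 1.** *Let D-CESFP be run in a potential game $\Gamma$, and assume A.1.*

*(a) Under A.2, $d(q(t),NE)\to0$ almost surely, and $\|\hat q^i(t)-q(t)\|\le C/t$ for all $i$.*

*(b) Suppose that $\Gamma$ is regular and A.3 holds. Then there are a random strict pure equilibrium $a^\infty$ and an almost surely finite time $\tau$ such that $a(t)=a^\infty$ for all $t\ge\tau$. Moreover, for all $t$ and $i$,*
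$$\mathbb P(\tau>t)\le Ce^{-t^c},\qquad\mathbb E\|q(t)-a^\infty\|+\mathbb E\|\hat q^i(t)-a^\infty\|\le\frac Ct.$$

*Proof.* (a) The bound on $\hat q^i$ is Lemma 1. By Lemma 2, $e(t)\to0$ almost surely, so the result of [16] quoted in Section III applies.

(b) Choose $r,\varepsilon>0$ small enough that the following hold.

- The closed $r$-balls about the equilibria are disjoint.
- Lemma 6 applies with radius $r$ to every non-pure equilibrium.
- If $q^*\in NE$, $\|q(t)-q^*\|\le r$ and $\|e(t)\|\le\varepsilon$, then $a(t+1)$ lies in the support of $q^*$.

Fix a large integer $T_0$. Let $\mathcal E$ be the event that $\|e(t)\|\le t^{-\beta/4}$ for all $t\ge T_0$. By Lemma 2, $\mathbb P(\mathcal E^c)\le Ce^{-T_0^c}$. On $\mathcal E$, Taylor's formula gives, for $t\ge T_0$,
$$\Phi(q(t+1))-\Phi(q(t))\ge\frac{\gamma(q(t))-Ct^{-\beta/4}}{t+1}.$$
Since $\Phi$ is bounded,
$$\sum_{t\ge T_0}\frac{\gamma(q(t))}{t+1}\le C.\tag{2}$$

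If $d(q(s),NE)>r$, then $\gamma(q(s))\ge c$ by compactness. Since $\gamma$ is Lipschitz and $\|q(t)-q(s)\|\le C(t-s)/s$ for $t\ge s$, the rounds in $[s,2s]$ then contribute at least a fixed positive amount to (2).

Put $k=\lceil2/\beta\rceil$ and $T_{j+1}=5T_j^k$. The intervals $[T_j,4T_j^k]$ are disjoint. Hence there is a constant $J$ such that, on $\mathcal E$, some $j\le J$ satisfies $d(q(t),NE)\le r$ throughout $[T_j,2T_j^k]$. The steps of $q$ are $O(1/T_0)$, so $q(t)$ stays in the ball about a single equilibrium $q^*$ during this interval.

If $q^*$ is not pure, the event of Lemma 6 occurs with $T=T_j^k$. A union bound over $j$ and $q^*$ shows that this has probability at most $Ce^{-T_0^c}$.

If $q^*$ is pure, then $a(T_j+1)=q^*$, which moves $q$ closer to $q^*$. By induction, on $\mathcal E$, we have $a(t)=q^*$ for all $t>T_j$.

Let $\tau$ be the first round from which play is constantly equal to a pure equilibrium. We have shown that $\mathbb P(\tau>T_J+1)\le Ce^{-T_0^c}$. Since $T_J$ is a fixed polynomial in $T_0$, the tail bound follows. Finally, $\|q(t)-a^\infty\|\le C\tau/t$ and $\mathbb E\tau\le C$, and Lemma 1 transfers this bound to $\hat q^i(t)$. ∎

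### D. Discussion

The rate $1/t$ is optimal: if $a(1)$ is not an equilibrium, then $\|q(t)-a^\infty\|\ge1/t$. No claim is made about how the constants scale with the size of the game. The network enters only through Lemma 1, so any protocol with $O(1/t)$ tracking error may replace step (iv).

That noise prevents convergence to unstable points is a classical principle [14]. The theorem of [14] concerns a fixed smooth vector field with martingale noise. Here the best response is discontinuous, and the estimation error vanishes while remaining correlated over about $t^\beta$ rounds.

Our argument uses the fact that sampling smooths the best response on the scale $t^{-\beta/2}$. The empirical distribution needs about $t^{1-\beta/2}$ rounds to move that far. This exceeds the correlation time exactly when $\beta<2/3$. We do not know whether (b) holds for $2/3\le\beta<1$.

Several ingredients have precedents. Step 1 of Lemma 6 adapts the comparison in [11] between linear production and quadratic variation of the potential. The convex structure of perturbed best responses is used in [13]. Pairs of trajectories near a saddle are compared, in a different way, in [20]. Step 4 is modeled on the Cramér–Rao inequality.

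## VI. Intermediate Results

### A. Tracking Errors

The first lemma is a standard consensus estimate (compare [6]).

**Lemma 1.** *Under A.1, for every sequence of actions, $\|\hat q^i(t)-q(t)\|\le C/t$. The same bound holds for the projected estimates.*

*Proof.* Stack the vectors $\hat q^i(t)$ and $q_i'(t)$ as the rows of matrices $\hat q(t)$ and $q'(t)$, both zero at $t=0$. Let $P=\mathbf1\mathbf1^\top/n$. By induction $P\hat q(t)=Pq'(t)$, and every row of this matrix equals $q(t)$. The error $\epsilon(t)=(I-P)\hat q(t)$ satisfies
$$\epsilon(t+1)=(W-P)\big(\epsilon(t)+q'(t+1)-q'(t)\big).$$
Since $\lambda=\|W-P\|<1$, we get $\|\epsilon(t)\|\le C\sum_{s\le t}\lambda^{t-s}/s\le C/t$. Projection onto $\Delta_j$ is nonexpansive. ∎

**Lemma 2.** *Assume A.1. Under A.2, $e(t)\to0$ almost surely. Under A.3, $\mathbb P(\|e(t)\|>t^{-\beta/4})\le C\exp(-ct^{\beta/2})$.*

*Proof.* By Lemma 1,
$$e(t)=(1-\rho(t))e(t-1)+\rho(t)\xi(t)+O(1/t),\tag{3}$$
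where the $\xi(t)$ are bounded martingale differences.

Assume A.2. Divide time into consecutive blocks $I_k$ with $1\le\sum_{I_k}\rho\le2$. Let $M_k$ be the largest norm of an initial partial sum of $\rho(t)\xi(t)$ over $I_k$. The maximal Azuma inequality gives
$$\mathbb P(M_k>\varepsilon)\le C\exp\big(-c\varepsilon^2/\max\nolimits_{I_k}\rho\big),$$
so $M_k\to0$ almost surely. By summation by parts, the contribution of the last two terms of (3) within $I_k$ is at most $2M_k+C\max_{I_k}1/(t\rho(t))$, which tends to zero. The inherited error contracts by a factor of at most $e^{-1}$ over each block. Hence $e(t)\to0$.

Assume A.3, and define
$$\rho_{t,s}=\rho(s)\prod_{u=s+1}^t(1-\rho(u)).$$
The product is at most $\exp(-c(t-s)t^{-\beta})$. Iterating (3) gives $e(t)=\sum_s\rho_{t,s}\xi(s)+O(t^{\beta-1})$, with $\sum_s\rho_{t,s}^2=O(t^{-\beta})$. Since $1-\beta>\beta/4$, Azuma's inequality finishes the proof. ∎

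### B. The Averaged Best Response

For the rest of this section, assume A.1 and A.3 and fix a regular, non-pure equilibrium $q^*$. Since $f$ is affine in each player's variable, $H$ has trace zero. It is symmetric and invertible, so it has a positive eigenvalue.

We study the rounds in $[T,2T]$ as $T\to\infty$. Put
$$L=\lceil T^\beta\rceil,\quad\Lambda=\lceil T^{\min(\beta,\,2-3\beta)/20}\rceil,\quad m=\Lambda L,\quad\sigma=\lceil T/\sqrt L\rceil,\quad\kappa=\sqrt{L/\sigma}.$$
Here $L$ is the memory of the estimator, $\sigma$ is the time needed to move a distance $L^{-1/2}$, and $\Lambda$ provides slack. We will use
$$\kappa=O(\Lambda^{-5}),\qquad L\ge c\Lambda^{20},\qquad m/\sigma=\Lambda\kappa^2,\qquad m^{3/2}/T=O(\Lambda^2\kappa^2).\tag{4}$$

Let $\mathcal V\subset E$ consist of the vectors $a-q^*$, where $a\in A$ lies in the support of $q^*$. Its convex hull is a neighborhood of $0$ in $E$, so
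$$h(y):=\max_{v\in\mathcal V}\langle v,y\rangle\ge c\|y\|,\qquad y\in E.$$
Let $b(y)$ be the first maximizer in a fixed ordering of $\mathcal V$. Each set $\{y:b(y)=v\}$ is convex.

Let $\omega_t$ list all the samples of round $t$. Let $g(\omega_t)$ be the orthogonal projection onto $E$ of the sampled utility vector $(U_i(\cdot,a^*_{-i}(t)))_i$. Let $\mathcal O$ be the finite set of lists whose entries all lie in the supports.

For small $x\in E$, let $\mu_x$ be the law on $\mathcal O$ obtained by drawing all entries independently from $q^*+x$. Write $\mathbb E_x$ for expectation when the lists are i.i.d. with law $\mu_x$. Fix $r_0>0$ such that $\min_{\mathcal O}\mu_x\ge c$ and $\|\nabla f(x)\|\asymp\|x\|$ for $\|x\|\le r_0$.

Put $\psi_x=\nabla_x\log\mu_x$, extended by zero outside $\mathcal O$, so that $\mathbb E_x\psi_x=0$. Differentiating $\mathbb E_xg=\nabla f(x)$ gives $\mathbb E_0[g\psi_0^\top]=H$. If $\langle\xi,g\rangle$ is constant on $\mathcal O$, it follows that $H\xi=0$. Thus *the covariance $\Sigma$ of $g$ under $\mu_0$ is positive definite on $E$*.

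For $T+m\le t\le2T$, define
$$\tilde y_t=\sum_{s=t-m+1}^t\rho_{t,s}g(\omega_s),\qquad\Psi_t(x)=\mathbb E_x\,b(\tilde y_t).$$
The weights in this sum are at most $C/L$, and the last $L$ of them are at least $c/L$. Their sum is $1-O(e^{-c\Lambda})$, and their sum of squares is $\chi_t^2\asymp1/L$.

**Lemma 3.** *For $\|x\|\le r_0$,*
$$\|D\Psi_t(x)\|\le C\sqrt m,\qquad\|D^2\Psi_t(x)\|\le Cm,\tag{5}$$
$$\langle\nabla f(x),\Psi_t(x)\rangle\ge c\|x\|-CL^{-1/2}.\tag{6}$$
*For fixed $R$, large $T$ and $\|x\|\le RL^{-1/2}$, the matrix $B=L^{-1/2}D\Psi_t(x)$ satisfies*
$$\|B\|\le C,\qquad\langle H\xi,B\xi\rangle\ge c\|\xi\|^2\quad\text{for all }\xi\in E,\tag{7}$$
*with constants that may depend on $R$.*

*Proof.* Differentiating the product measure gives
$$D\Psi_t(x)=\mathbb E_x\big[b(\tilde y_t)S_x^\top\big],\qquad S_x=\sum_{s=t-m+1}^t\psi_x(\omega_s).\tag{8}$$
The second derivative has the same form, with $S_xS_x^\top+\sum_sD_x\psi_x(\omega_s)$ in place of $S_x$. Since $\mathbb E_x\|S_x\|^2\le Cm$, we obtain (5).

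For (6), take expectations in
$$\langle\nabla f(x),b(\tilde y_t)\rangle\ge h(\nabla f(x))-C\|\tilde y_t-\nabla f(x)\|$$
and use $\mathbb E_x\|\tilde y_t-\nabla f(x)\|^2\le C/L$.

For (7), let $\bar h$ be the convolution of $h$ with the $\mathcal N(0,\Sigma)$ density. The function $h$ is convex and is affine on no line. For $\xi\ne0$, its distributional derivative $\partial_\xi^2h$ is therefore a nonzero nonnegative measure. The Gaussian density is positive, so $\nabla^2\bar h$ is positive definite everywhere.

Let $x=X/\sqrt L$ with $\|X\|\le R+1$, and put $\theta=1/(\chi_t\sqrt L)\asymp1$. Under $\mathbb E_x$, the vector $\tilde y_t/\chi_t$ has mean $\theta HX+O(L^{-1/2})$ and covariance $\Sigma+O(L^{-1/2})$. Also $\sum_s(\rho_{t,s}/\chi_t)^3=O(L^{-1/2})$. Apply (1) to the sets $\{b=v\}$. Since $b$ is invariant under positive scaling and equals $\nabla h$ almost everywhere,
$$\Psi_t(X/\sqrt L)-\nabla\bar h(\theta HX)=O(L^{-1/2}).$$
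By (5), the left side has second derivative $O(\Lambda)$ in $X$. A difference quotient with step $L^{-1/4}$ bounds its first derivative by $C\Lambda L^{-1/4}=o(1)$ on $\|X\|\le R$. Hence
$$B=\theta\,\nabla^2\bar h(\theta HX)\,H+o(1),$$
which proves (7). ∎

### C. Comparison With the Actual Process

We now work with a *restricted process*. It follows D-CESFP until the first round after $T^{\beta/2}$ in which an action outside the supports would be played. From that round on, each player chooses the first maximizer of her estimate over $S_i$. Lemma 1 still applies.

For $t\in[T,2T]$, set
$$z_t=\sum_{T^{\beta/2}<s\le t}(a(s)-q^*)\in E,\qquad x_t=z_t/t,\qquad v_t=a(t+1)-q^*.$$
Then $z_{t+1}=z_t+v_t$ and
$$q(t)=q^*+x_t+O(\sqrt L/T).\tag{9}$$
The vector $v_t$ maximizes $\langle\cdot,y_t\rangle$ on $\mathcal V$, where $y_t$ is the projection of $\hat U(t)$ onto $E$. For some $c_1>0$ we have $\|y_t-\tilde y_t\|\le Ce^{-c_1\Lambda}$.

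For $t\ge T+m$, define
$$\eta_t=v_t-\mathbb E[v_t|\mathcal F_{t-m}],\qquad\zeta_s=\psi_0(\omega_s)-\mathbb E[\psi_0(\omega_s)|\mathcal F_{s-1}],$$
$$K_t=\mathbb E\Big[\eta_t\sum_{s=t-m+1}^t\zeta_s^\top\,\Big|\,\mathcal F_{t-m}\Big].$$
The Cauchy–Schwarz inequality always gives $\|K_t\|\le C\sqrt m$.

**Lemma 4.** *Write $x=x_{t-m}$.*

*(i) If $\|x\|\le r_0$, then $\mathbb E[v_t|\mathcal F_{t-m}]=\Psi_t(x)+O(\Lambda^2\kappa^2)$.*

*(ii) If $\|x\|\le RL^{-1/2}$ with $R$ fixed, then $K_t=D\Psi_t(x)+o(\sqrt L)$.*

*Proof.* Condition on $\mathcal F_{t-m}$. By (9) and Lemma 1, for $t-m<s\le t$ the law of $\omega_s$ given $\mathcal F_{s-1}$ is within $Cm/T$ of $\mu_x$ and has mass $O(\sqrt L/T)$ outside $\mathcal O$.

Replace each list outside $\mathcal O$ by a fixed element of $\mathcal O$. This changes the block of $m$ lists with probability $O(m\sqrt L/T)$. Each modified list has conditional relative entropy $O(m^2/T^2)$ with respect to $\mu_x$, because $\mu_x\ge c$. By the chain rule and Pinsker's inequality, the original block can be coupled with an i.i.d. block $(\omega_s')$ of law $\mu_x$ so that the two differ with probability $O(m^{3/2}/T)$.

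We next exclude near ties. We have $v_t=b(\tilde y_t)$ unless
$$|\langle v-v',\tilde y_t\rangle|\le Ce^{-c_1\Lambda}\tag{10}$$
for some distinct $v,v'\in\mathcal V$. The variable $\langle v-v',g\rangle$ takes finitely many values, and it is nonconstant on $\mathcal O$ because $\Sigma$ is positive definite.

In the i.i.d. block, condition on all lists except those at times $t-jkL$, $0\le j<\lfloor c_2\Lambda\rfloor$. Successive weights at these times have ratio at most $Ce^{-ck}$, and the $j$th weight is at least $cL^{-1}e^{-Ckj}$. Choose the integer $k$ large, and then $c_2<1/k$ small. Distinct strings of values of $\langle v-v',g\rangle$ then give weighted sums at least $ce^{-c_1\Lambda/2}$ apart, since the first differing term dominates the rest. So at most one string satisfies (10), and its probability is $O(e^{-c\Lambda})$.

By (4), outside an event of probability $O(\Lambda^2\kappa^2)$, the blocks agree and $v_t=b(\tilde y_t)$. This proves (i).

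For (ii), put $S=\sum_s\zeta_s$ and $S'=\sum_s(\psi_0(\omega_s')-\mathbb E_x\psi_0)$. Both have mean zero and second moment $O(m)$, and $K_t$ is the conditional mean of $v_tS^\top$. We compare this with (8). There are three errors.

- When the blocks agree, $\|S-S'\|\le Cm^2/T$.
- By Cauchy–Schwarz, the exceptional event contributes $O(\sqrt m\,\Lambda\kappa)$.
- The function $\psi_0-\mathbb E_x\psi_0-\psi_x$ is centered under $\mu_x$ and has size $O(\|x\|)$. Replacing $S'$ by $S_x$ therefore costs $O(\sqrt m\|x\|)=O(\sqrt\Lambda)$.

By (4), each is $o(\sqrt L)$. ∎

### D. Escape From Mixed Equilibria

The following deterministic lemma will be used twice.

**Lemma 5.** *Let $p\in\{1,2\}$ and $M\ge2$. Suppose that sequences indexed by $0\le k\le k^*$ satisfy*
$$0\le\lambda_k\le M,\qquad|V_k|\le C_0\lambda_k^2,\qquad V_{k+1}-V_k\ge c_0\lambda_k^p-C_0.$$
*There is $C_1$, depending only on $c_0$ and $C_0$, such that $\lambda_k\le C_1$ whenever $\min(k,k^*-k)$ is at least $C_1M$ (if $p=1$) or $C_1\log M$ (if $p=2$).*

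*Proof.* For suitable $c,C$, the inequality $|V_k|\ge C$ implies $V_{k+1}-V_k\ge c|V_k|^{p/2}$. If $V_k\ge C$, then $\sqrt V$ (for $p=1$) or $\log V$ (for $p=2$) gains at least a fixed amount at every later step.

If $V_k\le-C-C_0$, then $V_{k-1}\le-C$, and hence $V_{k-1}\le V_k-c|V_{k-1}|^{p/2}$. The same growth then occurs for $|V|$ backward in time.

Since $|V|\le C_0M^2$, neither case can occur at $k$ or $k+1$ in the stated range. Therefore $c_0\lambda_k^p\le V_{k+1}-V_k+C_0$ is bounded. ∎

**Lemma 6.** *For all sufficiently small $r>0$, the following event has probability at most $Ce^{-T^c}$ under D-CESFP: $a(t)$ lies in the support of $q^*$ for $T^{\beta/2}<t\le2T$, and $\|q(t)-q^*\|\le r$ for $T\le t\le2T$.*

*Proof.* On this event D-CESFP agrees with the restricted process through round $2T$. It suffices to treat that process, for large $T$.

Along each residue class modulo $m$, the $\eta_t$ are bounded martingale differences. Apply Azuma's inequality to each class with threshold $\Lambda\kappa\sigma/m=\sqrt{\sigma/L}$. Outside an event of probability $CT^3e^{-c\Lambda}$, we obtain
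$$\Big\|\sum_{u=s}^{t-1}\eta_u\Big\|\le\Lambda\kappa\sigma\qquad\text{whenever }T+m\le s\le t\le\min(s+\sigma,2T).\tag{11}$$
Let $\mathcal B$ be the event that (11) holds and $\|q(t)-q^*\|\le r$ throughout $[T,2T]$. We will show that $\mathbb P(\mathcal B)\le e^{-c\Lambda}$.

On $\mathcal B$, (9) gives $\|x_t\|\le2r\le r_0$. Since $\|x_t-x_{t-m}\|\le Cm/T$, Lemma 4(i) and (5) yield
$$v_t=\Psi_t(x_t)+\eta_t+O(\Lambda^2\kappa^2).\tag{12}$$

*Step 1: Paths in $\mathcal B$ come within $O(L^{-1/2})$ of $q^*$.* Let $t_k=T+m+k\sigma$. Over one such block, $x_t$ moves by $O(L^{-1/2})$, and
$$x_{t_{k+1}}-x_{t_k}=\frac1{t_{k+1}}\sum_{t=t_k}^{t_{k+1}-1}(v_t-x_{t_k}).$$
Taylor's formula, together with (6), (11) and (12), gives
$$f(x_{t_{k+1}})-f(x_{t_k})\ge\frac\sigma{t_{k+1}}\big(c-Cr-o(1)\big)\|x_{t_k}\|-\frac CL.$$
For small $r$, Lemma 5 applies with $p=1$, $V_k=Lf(x_{t_k})$, $\lambda_k=\sqrt L\|x_{t_k}\|$ and $M=2r\sqrt L$. Its constants do not depend on $r$, and there are $(1+o(1))\sqrt L$ blocks. Take $r$ small enough that $2rC_1\le1/10$. Then, for a constant $R$, on $\mathcal B$,
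$$\|x_t\|\le RL^{-1/2},\qquad1.2T\le t\le1.8T.\tag{13}$$

*Step 2: Paths in $\mathcal B$ are close to one another.* We may assume $\mathbb P(\mathcal B)>0$. Fix one outcome in $\mathcal B$ for which the preceding relations hold, and denote its values by $\bar z_t,\bar x_t,\bar\eta_t$. These sequences are deterministic. Put $\delta_t=(z_t-\bar z_t)/\sigma$. On $\mathcal B$, in the range of (13), equation (12) gives
$$\delta_{t+1}=(I+B_t/\sigma)\delta_t+\sigma^{-1}\big(\eta_t-\bar\eta_t+O(\Lambda^2\kappa^2)\big),\tag{14}$$
where
$$B_t=\frac\sigma t\int_0^1D\Psi_t\big(\bar x_t+\theta(x_t-\bar x_t)\big)\,d\theta.$$
Since $\sigma/t\asymp L^{-1/2}$, these matrices satisfy (7).

Let $Q(\xi)=\langle H\xi,\xi\rangle$. For any matrices satisfying (7), write
$$\Pi(t,s)=(I+B_{t-1}/\sigma)\cdots(I+B_s/\sigma).$$
When $t-s\le\sigma$, this product and its inverse are bounded. Also $Q((I+B_t/\sigma)\xi)\ge Q(\xi)+c\|\xi\|^2/\sigma$. Consequently,
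$$Q(\Pi(s+\sigma,s)\xi)\ge Q(\xi)+c\|\xi\|^2.\tag{15}$$

By (11), (14) and Gronwall's inequality, $\delta_t=\Pi(t,s)\delta_s+O(\Lambda\kappa)$ for $0\le t-s\le\sigma$. Hence
$$Q(\delta_{s+\sigma})-Q(\delta_s)\ge c\|\delta_s\|^2-C\Lambda^2\kappa^2.$$
Apply Lemma 5 to the blocks inside $[1.2T,1.8T]$, with $p=2$, $M=T$, $\lambda_k=\|\delta_{t_k}\|/(\Lambda\kappa)$ and $V_k=Q(\delta_{t_k})/(\Lambda\kappa)^2$. Since $\log T=o(\sqrt L)$, we obtain, on $\mathcal B$,
$$\|\delta_t\|\le C\Lambda\kappa,\qquad1.3T\le t\le1.7T.\tag{16}$$

*Step 3: On $\mathcal B$, a weighted sum of future noise is nearly determined by the past.* From now on, take $B_t=(\sigma/t)D\Psi_t(\bar x_t)$ and define $\Pi$ with these matrices. They are deterministic and satisfy (7). By (5) and (16), equation (14) remains valid on $[1.3T,1.7T]$, with error $O(\Lambda^3\kappa^2)$ in place of $O(\Lambda^2\kappa^2)$.

This interval contains at least $c\sqrt L/\Lambda$ disjoint windows $[s,s']$ with $s'=s+\Lambda\sigma$. Fix one. By (15), a positive value of $Q$ grows by a factor of at least $1+c$ every $\sigma$ rounds. Since $H$ has a positive eigenvalue, there is a unit vector $\ell$ with $\|\Pi(s',s)^\top\ell\|\ge ce^{c\Lambda}$.

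For $s\le t<s'$, put $\ell_t=\nu^{-1}\Pi(s',t+1)^\top\ell$, where $\nu$ is chosen so that $\sum_t\|\ell_t\|^2=1$. Then $\nu\ge ce^{c\Lambda}$. The recursion $\ell_{t-1}=(I+B_t/\sigma)^\top\ell_t$ shows that $\|\ell_u\|\asymp\|\ell_t\|$ when $|u-t|\le\sigma$. For such $u,t$, it follows that
$$\|\ell_u-\ell_t\|\le C\frac{|u-t|}\sigma\|\ell_t\|,\qquad\|\ell_t\|\le\frac C{\sqrt\sigma}.\tag{17}$$

Define, on the whole probability space,
$$Z_0=\frac\sigma\nu\langle\ell,\Pi(s',s)\delta_s\rangle-\sum_{t=s}^{s'-1}\langle\ell_t,\bar\eta_t\rangle,\qquad Z=\sum_{t=s+m}^{s'-1}\langle\ell_t,\eta_t\rangle.$$
The variable $Z_0$ is $\mathcal F_s$-measurable. Solve the linear recursion, using $\sum_t\|\ell_t\|\le\sqrt{\Lambda\sigma}$ for the errors and (17) for the first $m$ noise terms. On $\mathcal B$, this gives
$$|Z_0+Z|\le\frac\sigma\nu\|\delta_{s'}\|+C\Lambda^3\kappa^2\sqrt{\Lambda\sigma}+\frac{Cm}{\sqrt\sigma}=o(\sqrt L).$$
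The last equality uses (4) and $\kappa\sqrt\sigma=\sqrt L$. Thus, for any fixed $c_*\in(0,1)$ and large $T$, the event $\mathcal B$ is contained in
$$\mathcal B_s=\big\{|Z_0+Z|\le c_*\sqrt L\ \text{ and }\ \|x_t\|\le RL^{-1/2}\text{ for }s\le t\le s'\big\}\in\mathcal F_{s'}.$$

*Step 4: The noise cannot be predicted this accurately.* In this step all expectations are conditional on $\mathcal F_s$. Let $p=\mathbb P(\mathcal B_s^c|\mathcal F_s)$. We claim that $p\ge c\Lambda^{-2}$, and we may assume $p\le1/2$. Put
$$M=\sum_{u=s+1}^{s'-1}\langle H^{-1}\ell_u,\zeta_u\rangle.$$
Then $\mathbb EM=0$, and $\mathbb EM^4\le C$ by Azuma's inequality. The vectors $\eta_t$ and $\eta_u$ are uncorrelated when $|t-u|\ge m$, so $\mathbb EZ^2\le Cm$. Since $\mathcal B_s$ has conditional probability at least $1/2$, Chebyshev's inequality forces $|Z_0|\le C\sqrt m$.

Splitting according to $\mathcal B_s$ and applying Hölder's inequality, we find
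$$\mathbb E[ZM]=\mathbb E[(Z_0+Z)M]\le Cc_*\sqrt L+C\sqrt m\,p^{1/4}.\tag{18}$$

On the other hand, $\eta_t$ is uncorrelated with $\zeta_u$ unless $t-m<u\le t$. By (17) and Cauchy–Schwarz, replacing $\ell_u$ by $\ell_t$ in that range costs at most $C\|\ell_t\|^2m^{3/2}/\sigma$ for each $t$. Summing over $t$ gives
$$\mathbb E[ZM]=\mathbb E\sum_{t=s+m}^{s'-1}\langle\ell_t,K_tH^{-1}\ell_t\rangle+o(\sqrt L).$$
The sum is always at least $-C\sqrt m$. On $\mathcal B_s$, Lemma 4(ii) and (7), with $\xi=H^{-1}\ell_t$, bound each term below by $c\sqrt L\|\ell_t\|^2$. By (17), these values of $\|\ell_t\|^2$ sum to $1-o(1)$. Therefore
$$\mathbb E[ZM]\ge c\sqrt L-C\sqrt m\,p,\tag{19}$$
with constants independent of $c_*$. For small $c_*$, (18) and (19) imply $p^{1/4}\ge c\sqrt{L/m}=c\Lambda^{-1/2}$, as claimed.

Conditioning successively on the disjoint windows now gives
$$\mathbb P(\mathcal B)\le(1-c\Lambda^{-2})^{c\sqrt L/\Lambda}\le e^{-c\Lambda}.$$
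Adding the probability that (11) fails completes the proof. ∎

## VII. A Nongeneric Example

Consider four players with actions $\pm1$ and common payoff $y_1y_2y_3y_4$. Every unilateral deviation changes the payoff, so all pure equilibria are strict. The uniform profile is an equilibrium with $H=0$.

**Proposition 1.** *In this game, let $G$ be complete, $w_{ij}=1/4$ and $\rho(t)=t^{-\beta}$ with $0<\beta<2/3$. If the initial profile has payoff $-1$, then $q(t)$ converges to the uniform profile with positive probability.*

*Proof.* Here $\hat q^i(t)=q(t)$. Identify actions with signs, put $z_i(t)=\sum_{s\le t}a_i(s)$, and let $g_i(t)$ be the product of player $i$'s three samples. Except at ties, $a_i(t+1)$ is the sign of
$$\hat U_i(+1,t)=\sum_{s\le t}\rho_{t,s}g_i(s).$$

Every player switches action in round 2, after which all samples are possible. For any $T_1$, there is thus positive probability that every sequence $g_i$ alternates in sign through round $T_1$. On this event, induction using $(1-\rho(t))\rho(t-1)<\rho(t)$ gives $0<g_i(t)\hat U_i(+1,t)\le\rho(t)$. The actions therefore alternate, and $|z_i(T_1)|\le1$. Condition on this event, with $T_1$ large.

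Let $\tau'$ be the first $t\ge T_1$ with $\max_i|z_i(t)|>t^{5/6}$. For $T=2^kT_1$, define $m$ as in Section VI-B. Then $m\asymp T^{\beta'}$ for some $\beta'<2/3$.

Suppose that $T+m\le t<2T$ and $t-m<\tau'$. For $t-m<s\le t$, the conditional mean of $g_i(s)$ is $\prod_{j\ne i}(z_j(s)/s)=O(T^{-1/2})$. By Pinsker's inequality, given $\mathcal F_{t-m}$ these $m$ signs are within $C\sqrt{m/T}$ in total variation of independent fair signs. Symmetry and the near-tie estimate in the proof of Lemma 4 then give
$$\big|\mathbb E[a_i(t+1)|\mathcal F_{t-m}]\big|\le C\sqrt{m/T}.$$

Bound the first $m$ increments of $z_i$ trivially, and apply Azuma's inequality along residue classes to the rest. Outside an event of probability $CT^2e^{-c\log^2T}$,
$$|z_i(t)-z_i(T)|\le C\sqrt{mT}\log T\qquad\text{for all }i\text{ and }T\le t\le\min(2T,\tau').$$
For large $T_1$, the exceptional probabilities sum over $k$ to less than $1/2$. When none of these events occurs,
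$$|z_i(t)|\le1+Ct^{(1+\beta')/2}\log t<t^{5/6}\qquad\text{for }T_1\le t\le\tau'.$$
Hence $\tau'=\infty$, and $z_i(t)/t\to0$ for every $i$. ∎

## VIII. Conclusions

Sampling was introduced into FP to save computation, but it also selects among equilibria. In every regular potential game, and hence in almost every potential game, D-CESFP with weights of order $t^{-\beta}$, $0<\beta<2/3$, settles on a strict pure equilibrium at a time with finite moments of all orders. Regularity cannot be replaced by strictness of the pure equilibria. For $2/3\le\beta<1$, convergence to the equilibrium set holds, and the pure-strategy conclusion remains open.
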